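# On the Sample Complexity of do-Shapley Values for Typical Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

do-Shapley values divide a causal effect among $n$ features. We ask how many observational samples they require when the outcome is bounded but otherwise depends arbitrarily on all the features. We consider the Markovian and Direct-cause cases, with discrete features whose law is a Bayesian network of bounded in-degree and conditional probabilities bounded below. Error is measured in Euclidean norm, for an individual drawn from the population.

First, at any sufficiently small fixed error, the sample complexity is $\exp(\Theta(\mathrm{TC}))$ up to polynomial factors in $n$, where $\mathrm{TC}$ is the total correlation of the features. Next, for networks of bounded degree and treewidth, we find the threshold for consistent estimation up to a factor $e^{o(n)}$. Its exponent is an explicit Kullback–Leibler divergence. Finally, we give an example in which do-Shapley values need exponentially more samples than conditional Shapley values, yet exponentially fewer than the causal effect that they divide. The results concern sample size, not running time.

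## 1. Introduction

Jung et al. (2022) introduced do-Shapley values for *inaccessible* outcomes, which can be observed in data but cannot be evaluated at chosen inputs. They gave three estimators and showed that one converges at the rate $N^{-1/2}$ when its nuisance functions are estimated well enough. Their analysis fixes the number of features and presupposes consistent nuisance estimates, including the regression of the outcome on all features. With many features and no model for the outcome, that regression needs exponentially many samples. It is natural to expect the same cost for the contributions, but the true cost can be far smaller.

**Example 1.** *There are $n/2$ independent pairs of binary features. In each pair, the first feature is a fair coin and causes the second, which agrees with it with probability $3/4$. The outcome is an unknown bounded function of all the features. For a randomly drawn individual $\mathbf v$, consistent estimation of $\mathsf E[Y|do(\mathbf v)]$ needs at least about $e^{0.628n}$ samples. For that individual's do-Shapley vector, the threshold is about $e^{0.005n}$. For the conditional Shapley vector, $e^{o(n)}$ samples suffice.*

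We show that the exponential cost of do-Shapley values comes from dependence among the features. Under the assumptions of Sec. 2.1, our contributions are the following.

1. [Sec. 3] For every network of bounded in-degree, the sample complexity at small fixed error lies between $ce^{c\,\mathrm{TC}}$ and $n^Ce^{C\,\mathrm{TC}}$. For bounded degree and treewidth, we determine the exact exponent.
2. [Sec. 4] We construct an estimator attaining the upper bounds without learning the outcome regression. Not knowing the feature law costs only a polynomial factor.
3. [Sec. 5] We compute the exponents in Example 1, and show that the polynomial factor in the upper bound is necessary.

All proofs are in the appendix.

## 2. Preliminaries

**Notation.** The features are $\mathbf V=(V_1,\dots,V_n)$, with $n\ge2$ and values in a finite alphabet $\mathcal X$, $|\mathcal X|\ge2$. Their law is $P$, their entropy is $\mathrm H(P)$, and $P_0$ is the product of their marginals. The *total correlation* is $\mathrm{TC}(P):=\mathrm{KL}(P\|P_0)$. Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|f\|^2:=\mathsf E_P|f(\mathbf V)|^2$. The notation $S\sim t$ means that each index belongs to $S$ independently with probability $t$.

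**Feature networks.** The law $P$ is a *$\delta$-positive network* on a topologically ordered DAG $G$ if
$$P(\mathbf v)=\prod_{j}p_j(v_j|\mathbf v_{pa_j}),\qquad p_j\ge\delta .$$
This implies $|\mathcal X|\le1/\delta$ and $p_j\le1-\delta$.

**The do-Shapley value.** Let $\nu_{\mathbf v}(S):=\mathsf E[Y|do(\mathbf v_S)]$. The do-Shapley vector $\phi(\mathbf v)\in\mathbb R^n$ is the Shapley value of this game (Heskes et al., 2020; Jung et al., 2022). By the formula of Owen (1972),
$$\phi_i(\mathbf v)=\int_0^1\mathsf E_{S\sim t}\big[\nu_{\mathbf v}(S\cup i)-\nu_{\mathbf v}(S\setminus i)\big]\,dt. \tag{1}$$
The *conditional Shapley value* uses $\mathsf E[Y|\mathbf v_S]$ in place of $\nu_{\mathbf v}(S)$.

### 2.1. Problem Definition

Throughout, $P$ is a $\delta$-positive network on a DAG $G$ of in-degree at most $d$. The outcome $Y\in[-1,1]$ has all features as parents and shares no latent cause with them. Its regression $\mu(\mathbf x):=\mathsf E[Y|\mathbf V=\mathbf x]$ is unrestricted. We treat both cases for which Jung et al. construct estimators.

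1. **Markovian case:** $G$ is the causal graph of the features.
2. **Direct-cause case:** no feature causes another. Their dependence is due to latent causes, and $G$ only describes how their law factorizes.

The identification formulas (Jung et al., 2022, Corollaries 1 and 2) can be written as $\nu_{\mathbf v}(S)=\mathsf E\,\mu(\mathbf X)$, where for $j=1,\dots,n$,
$$V'_j\sim\begin{cases}p_j(\cdot|\mathbf X_{pa_j})&\text{(Markovian)}\\ p_j(\cdot|\mathbf V'_{pa_j})&\text{(Direct-cause),}\end{cases}\qquad X_j=\begin{cases}v_j&j\in S\\V'_j&j\notin S.\end{cases}\tag{2}$$

An estimator receives a set $\mathcal D$ of $N$ independent observations of features and outcome, and an independent individual $\mathbf V\sim P$ to explain. Define
$$R_N(P):=\inf_{\hat\phi}\ \sup_{P(y|\mathbf x)}\Big(\mathsf E\,|\hat\phi(\mathbf V)-\phi(\mathbf V)|^2\Big)^{1/2},$$
and let $N_\epsilon(P)$ be the least $N\ge1$ with $R_N(P)\le\epsilon$. The loss sums the squared errors of all $n$ contributions. The estimator may know $P$, which strengthens the lower bounds. Prop. 2 removes this knowledge from the upper bounds.

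## 3. Sample Complexity of the do-Shapley

Our first result holds for each individual network.

**Theorem 1 (Total correlation).** *There are $c,\epsilon_0>0$ depending only on $(\delta,d)$ such that, for $0<\epsilon<\epsilon_0$ and some $C=C(\epsilon,\delta,d)$,*
$$c\,e^{c\,\mathrm{TC}(P)}\ \le\ N_\epsilon(P)\ \le\ n^{C}e^{C\,\mathrm{TC}(P)}.$$
*In particular, for fixed $\delta,d$ and such an $\epsilon$, polynomially many samples suffice if and only if $\mathrm{TC}(P)=O(\log n)$.*

The exact exponent comes from the population obtained by giving each individual some features of another.

**Definition 1 (Hybrid distribution).** Draw $\mathbf V\sim P$ and $S\sim t$ independently, and run (2) with $\mathbf v=\mathbf V$. Let $Q_t$ be the law of $\mathbf X$. Put
$$Q:=\int_0^1Q_t\,dt,\qquad w_t:=\frac{Q_t}{P},\qquad w:=\frac QP,\qquad \mathcal E(P):=\max_{0\le t\le1}\mathrm{KL}(Q_t\|P).$$

We always have $Q_0=Q_1=P$. If the features are independent, then $Q_t=P$ for every $t$.

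**Theorem 2 (Exact exponent).** *Suppose the skeleton of $G$ has maximum degree and treewidth at most $d$. For every $\gamma>0$ there is $c=c(\gamma,\delta,d)>0$ such that, for every $\epsilon>0$ and $n\ge n_0(\epsilon,\gamma,\delta,d)$,*
$$\log N\ge\mathcal E(P)+\gamma n\ \Longrightarrow\ R_N(P)\le\epsilon,$$
$$\log N\le\mathcal E(P)-\gamma n\ \Longrightarrow\ R_N(P)\ge c.$$

The theorem covers chains, polytrees of bounded degree, and dynamic Bayesian networks of fixed width and lag. Three closely related problems behave differently.

**Proposition 1 (Related targets).** *Under the assumptions of Thm. 2, fix $\gamma,\epsilon>0$ and let $n$ be large.*

1. *The conditional Shapley vector at $\mathbf V\sim P$ can be estimated with risk $\epsilon$ from $e^{\gamma n}$ samples.*
2. *The effect $\mathsf E[Y|do(\mathbf V)]=\mu(\mathbf V)$ has minimax risk at least $1-\epsilon$ if $\log N\le\mathrm H(P)-\gamma n$.*
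3. *For any $\mathbf v$ fixed before the outcome mechanism is chosen, $\phi(\mathbf v)$ has minimax risk at least $c(\gamma,\delta,d)>0$ if $N\le e^{-\gamma n}/P(\mathbf v)$.*

**Remark 1.** *The contributions sum to $\mu(\mathbf v)-\mathsf E[Y]$. Part 2 is compatible with Thm. 2 because a unit error spread over $n$ coordinates has norm $n^{-1/2}$. Part 3 shows that drawing the individual at random is essential. Above the threshold of Thm. 2, most individuals are explained correctly under every outcome mechanism, but the exceptions depend on the mechanism.*

### 3.1. Relation with Other Work

**Estimating Shapley values.** The guarantees of Jung et al. (2022, Thm. 3) are stated in terms of nuisance errors, as are those of Whitehouse et al. (2026) for SHAP. Our bounds apply at sample sizes where, by Prop. 1, the outcome regression cannot be learned at all. Parafita et al. (2025) and Witter et al. (2026) reduce the number of coalitions evaluated on a fitted causal model, which is a different resource. The polynomial sample bounds of Bhattacharyya et al. (2020) for interventions require bounded in-degree at every node. Here $Y$ has $n$ parents.

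**Importance sampling.** Chatterjee and Diaconis (2018) showed that, under a concentration condition, importance sampling needs about $e^{\mathrm{KL}}$ samples. Ma et al. (2022) give minimax rates for a single target distribution. Applied to one individual, such results concern the law of $\mathbf X$ *given* $\mathbf v$, and face the barrier in Prop. 1(3). Thm. 2 shows that one may average over $\mathbf v$ before taking the divergence, although the answer is still specific to $\mathbf v$.

**Extrapolation.** Interventional explanations are known to depend on inputs that are rare in the data (Slack et al., 2020; Hooker et al., 2021). Our lower bounds quantify this observation. The upper bound in Thm. 2 shows that it is the only exponential obstacle on those graphs.

**Spectral learning.** For independent features, our estimator is a version of the low-degree algorithm of Linial et al. (1993), and the Fourier expansion of Shapley values is known (see Gorji et al., 2025). Kanade and Mossel (2015) used eigenfunctions of a Markov chain in place of a Fourier basis. The iteration of norm inequalities in Lemma 2 follows the method used for Markov chains by Diaconis and Saloff-Coste (1996).

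## 4. Estimation of the do-Shapley

The estimator rests on the fact that $\mathbf v\mapsto\phi(\mathbf v)$ is close to a smoothed function, however irregular $\mu$ is. For $T\subseteq[n]$, let $\phi^T(\mathbf v)$ be the Shapley vector of $\nu_{\mathbf v}$ restricted to subsets of $T$, padded with zeros. This is the attribution to a subset of variables in Remark 3 of Jung et al. It depends only on $(T,\mathbf v_T)$.

**Lemma 1 (Representation using random subsets).** *For every $\mathbf v$ and $T$, $|\phi^T(\mathbf v)|\le\pi$. For every $\eta\in(0,1)$,*
$$\big|\phi(\mathbf v)-\mathsf E_{T\sim1-\eta^2}\,\phi^T(\mathbf v)\big|\le\pi\eta .$$

**Definition 2 (Effective dimension).** Let
$$(Ag)(\mathbf v):=\mathsf E_{T\sim1-\eta^2}\,\mathsf E_P[g(\mathbf V)\mid\mathbf V_T=\mathbf v_T].$$
This is an average of orthogonal projections on $L_2(P)$. Let $r(\eta)$ be the number of its eigenvalues above $\eta^2$, with orthonormal eigenfunctions $e_1,\dots,e_{r(\eta)}$.

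**Lemma 2 (Dimension bounds).** *Fix $\eta\in(0,1)$.*

1. *$r(\eta)\le n^Ce^{C\,\mathrm{TC}(P)}$ for some $C=C(\eta,\delta,d)$.*
2. *Under the assumptions of Thm. 2, $r(\eta)\le e^{o(n)}$, uniformly in $P$.*

We estimate the coefficients of $\phi$ on these eigenfunctions by truncated weighting. Let $\xi_i(S):=(n+1)/|S|$ if $i\in S$, and $\xi_i(S):=-(n+1)/(n-|S|)$ otherwise.

**Definition 3 (Spectral estimator).** Fix $\eta\in(0,1)$ and $\Lambda\ge1$.

1. Under the joint law of Def. 1 with $t$ uniform on $[0,1]$, set $f_{il}(\mathbf x):=\mathsf E[\xi_i(S)e_l(\mathbf V)\mid\mathbf X=\mathbf x]$.
2. Let $\hat c_{il}$ be the average of $y\,f_{il}(\mathbf x)\,w(\mathbf x)\,\mathbb 1\{w(\mathbf x)\le\Lambda\}$ over $(\mathbf x,y)\in\mathcal D$.
3. Return $\hat\phi_i(\mathbf v):=\sum_{l\le r(\eta)}\hat c_{il}\,e_l(\mathbf v)$.

**Theorem 3 (Error analysis).** *The spectral estimator gives*
$$R_N(P)\le2\pi\eta+4\,Q(w>\Lambda)^{1/4}+\sqrt{(n+1)^3\,r(\eta)\,\Lambda/N}.\tag{3}$$
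*Conversely, for every event $B$ determined by $x_1,\dots,x_{n-1}$,*
$$R_N(P)\ge\delta\,Q(B)\,(1-NP(B)),\tag{4}$$
*and consequently*
$$R_N(P)\ge\tfrac\delta2\,Q(w>2N/\delta).\tag{5}$$

**Proposition 2 (Unknown feature law).** *For every $m\ge1$ and $\epsilon\in(0,1)$, there is an estimator that knows $G$ and $\delta$ but not $P$, uses $C(\epsilon,\delta,d)\,n^3m$ samples, and has risk at most $R_m(P)+\epsilon$ for every $\delta$-positive network $P$ on $G$.*

Thus Thms. 1 and 2 also hold when $P$ is unknown.

## 5. Examples

**Dependent pairs.** In Example 1, code the features as $\pm1$, so that each pair has correlation $\rho=1/2$. Under $Q_t$, the pairs remain independent and the marginals remain uniform.

In the Markovian case, the second feature keeps its mechanism with probability $1-t$, and both features are copied from $\mathbf V$ with probability $t^2$. Otherwise they are independent. Their correlation is therefore $\rho(1-t+t^2)$. In the Direct-cause case it is $\rho(t^2+(1-t)^2)$. Both are farthest from $\rho$ at $t=1/2$. Table 1 lists the resulting exponents, with $\mathrm{kl}$ the Bernoulli divergence.

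| Target at $\mathbf V\sim P$ | Threshold for $(\log N)/n$ |
|---|---|
| Conditional Shapley | $0$ |
| do-Shapley, Markovian | $\frac12\mathrm{kl}(\frac{11}{16},\frac34)\approx0.00496$ |
| do-Shapley, Direct-cause | $\frac12\mathrm{kl}(\frac58,\frac34)\approx0.0190$ |
| Effect $\mu(\mathbf V)$ | at least $\mathrm H(P)/n\approx0.628$ |

Table 1: Sample-size exponents for the feature law of Example 1.

**Independent features.** When $\mathrm{TC}(P)=0$, only the polynomial factor of Thm. 1 remains. Its degree must grow as the error shrinks.

**Proposition 3.** *Let $P$ be uniform on $\{\pm1\}^n$ and $1\le k\le n$. Then $R_N(P)^2\le\frac1{k+1}+\frac{(n+1)^k}N$. If $N\le\binom nk$, then $R_N(P)^2\ge c/k$ for an absolute constant $c>0$. Hence $N_\epsilon(P)=n^{\Theta(1/\epsilon^2)}$ for small fixed $\epsilon$ and large $n$.*

## 6. Conclusion

For positive feature networks of bounded in-degree and an unrestricted bounded outcome, total correlation governs the cost of explaining a typical individual (Thm. 1). With bounded degree and treewidth, the exact exponent is the largest divergence of a hybrid population from the observed one (Thm. 2). We have not determined the exact exponent on general graphs. Our estimator also uses an operator of exponential size, and we make no claim of computational efficiency.

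## References

Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A., and Vinodchandran, N. V. Learning and sampling of atomic interventions from observations. *ICML*, 2020.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

Diaconis, P. and Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6, 1996.

Ding, G. and Oporowski, B. Some results on tree decomposition of graphs. *Journal of Graph Theory*, 20, 1995.

Gorji, A., Amrollahi, A., and Krause, A. SHAP values via sparse Fourier representation. *NeurIPS*, 2025.

Heskes, T., Sijben, E., Bucur, I. G., and Claassen, T. Causal Shapley values. *NeurIPS*, 2020.

Hooker, G., Mentch, L., and Zhou, S. Unrestricted permutation forces extrapolation. *Statistics and Computing*, 31, 2021.

Jung, Y., Kasiviswanathan, S. P., Tian, J., Janzing, D., Blöbaum, P., and Bareinboim, E. On measuring causal contributions via do-interventions. *ICML*, 2022.

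Kanade, V. and Mossel, E. MCMC learning. *COLT*, 2015.

Linial, N., Mansour, Y., and Nisan, N. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40, 1993.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68, 2022.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Owen, G. Multilinear extensions of games. *Management Science*, 18, 1972.

Parafita, Á., Garriga, T., Brando, A., and Cazorla, F. J. Practical do-Shapley explanations with estimand-agnostic causal inference. *NeurIPS*, 2025.

Slack, D., Hilgard, S., Jia, E., Singh, S., and Lakkaraju, H. Fooling LIME and SHAP. *AIES*, 2020.

Whitehouse, J., Sawarni, A., and Syrgkanis, V. Statistical inference and learning for Shapley additive explanations (SHAP). arXiv:2602.10532, 2026.

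Witter, R. T., Parafita, Á., Garriga, T., Muschalik, M., Fumagalli, F., Brando, A., and Rosenblatt, L. Exactly computing do-Shapley values. arXiv:2602.07203, 2026.

# Appendix

## A. Properties of Positive Networks

### A.1. Strength of dependence

Let $o_j:=\max_{a,u,u'}\{p_j(a|u)-p_j(a|u')\}$, attained at $(a_j,u_j^+,u_j^-)$. Put $\Gamma:=\sum_jo_j^2$ and $L:=P/P_0$.

**Lemma S.1.**

1. *$\delta^2\,\mathrm{TC}(P)\le\Gamma\le2\delta^{-d}\,\mathrm{TC}(P)$.*
2. *For every real $s$, $\mathsf E_PL^s\le e^{C(s,\delta)\Gamma}$.*
3. *$\mathsf E_Q\,w\le e^{\Gamma/\delta^2}$.*

*Proof.* Any two mixtures $q,q'$ of the rows $p_j(\cdot|u)$ differ by at most $o_j$ in each entry. Hence
$$\chi^2(q\|q')\le o_j^2/\delta^2.\tag{A.1}$$
The marginal $p_j^0$ of $V_j$ is such a mixture.

(1) We have $\mathrm{TC}(P)=\sum_j\mathsf E\,\mathrm{KL}(p_j(\cdot|\mathbf V_{pa_j})\|p_j^0)$, so (A.1) gives the first inequality. One of the rows $u_j^\pm$ differs from $p_j^0$ by at least $o_j/2$ at $a_j$, and each parent configuration has probability at least $\delta^d$. Pinsker's inequality gives the second.

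(2) The ratio $p_j/p_j^0$ lies in $[\delta,1/\delta]$ and has mean one under $p_j^0$. By Taylor's theorem and (A.1),
$$\sum_ap_j^0(a)\big(p_j(a|u)/p_j^0(a)\big)^{s+1}\le1+C(s,\delta)\,o_j^2.$$
Sum out the variables in $\mathsf E_{P_0}L^{s+1}$ from last to first.

(3) Given all earlier variables of the process in Def. 1, the law of $X_j$ is a mixture of rows of $p_j$. Hence so is $Q_t(\cdot|\mathbf x_{<j})$. Summing out with (A.1) gives $\mathsf E_Pw_t^2\le\prod_j(1+o_j^2/\delta^2)$. Finally, $\mathsf E_Qw=\mathsf E_Pw^2\le\int\mathsf E_Pw_t^2\,dt$. □

### A.2. Bounded degree and treewidth

In this subsection we make the assumptions of Thm. 2. We use the following result of Ding and Oporowski (1995): the nodes can be partitioned into *bags* of size at most $b=b(d)$, indexed by a forest, so that every edge lies within a bag or joins adjacent bags. After discarding empty bags and unused forest edges, the forest has degree at most $\Delta:=\max(2,bd)$.

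Fix an integer $k$ and root each tree. Repeatedly detach a minimal rooted subtree with at least $k$ bags. This cuts at most $n/k$ forest edges and leaves pieces of at most $\Delta k$ bags. Call the union of the bags in a piece a *block*. Blocks have at most $\bar k:=b\Delta k$ nodes.

Let $U$ be the union of the *boundary bags*, those incident to a cut edge. There are at most $2n/k$ boundary bags, and every node outside $U$ has all its parents in its own block.

**Lemma S.2.**

1. *The functions $\log P$ and $\log w_t$ are $\ell$-Lipschitz in Hamming distance, where $\ell:=3(d+1)\log(1/\delta)$.*
2. *For every $\beta>0$ there is $\bar k=\bar k(\beta,\delta,d)$ such that, for all $1$-Lipschitz $f$ and $s,t\in[0,1]$,*
$$\mathsf E_{Q_t}\big|f-\mathsf E_{Q_s}f\big|\le2\beta n+\bar k|t-s|n+\sqrt{\bar kn}.$$

*Proof.* (1) Let $\mathbf x,\mathbf x'$ differ only at $j$. At most $d+1$ factors of $P$ change, each by a ratio of at most $1/\delta$. Apply the transposition of $x_j$ and $x'_j$ to both $v_j$ and $v'_j$. This is a bijection from the triples $(S,\mathbf v,\mathbf v')$ producing $\mathbf x$ to those producing $\mathbf x'$. It changes at most $2(d+1)$ factors in the probability of a triple, again each by a ratio of at most $1/\delta$.

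(2) Fix $a\in\mathcal X$. Given the past, $(V_j,V'_j)=(a,a)$ has probability at least $\delta^2$. We can therefore generate the process from independent noise at each node, as follows.

- Node $j$ belongs to $S$ when a uniform variable $\zeta_j$ is at most $t$.
- With probability $\delta^2$, node $j$ is *reset*, meaning $V_j=V'_j=X_j=a$.
- Otherwise $(V_j,V'_j)$ is drawn from the residual conditional law, using its parents and the rest of its noise.

This defines $\mathbf X^t\sim Q_t$ for all $t$ at once. Define $\tilde{\mathbf X}^t$ from the same noise, but reset every node of $U$. Its blocks are independent.

If the two processes disagree at $j$, trace the disagreement back through parents until it reaches $U$. This gives a path of non-reset nodes inside the block of $j$. The path meets every bag between some boundary bag and the bag of $j$. Each bag is entirely reset with probability at least $\delta^{2b}$, independently of the others. Separating bags at distance less than $m$ from the boundary bag and bags farther away, the expected Hamming distance satisfies
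$$\mathsf E\,d_H(\mathbf X^t,\tilde{\mathbf X}^t)\le\frac{2n}k\,b\,\big(\Delta^m+\Delta k(1-\delta^{2b})^m\big).$$
Choose $m$ and then $k$ so that this is at most $\beta n$.

The vectors $\tilde{\mathbf X}^t$ and $\tilde{\mathbf X}^s$ agree on a block unless one of its $\zeta_j$ lies between $s$ and $t$. Thus $\mathsf E\,d_H(\tilde{\mathbf X}^t,\tilde{\mathbf X}^s)\le\bar k|t-s|n$. The Efron–Stein inequality over blocks gives $\operatorname{Var}f(\tilde{\mathbf X}^s)\le\bar kn$. Apply the triangle inequality along
$$f(\mathbf X^t),\quad f(\tilde{\mathbf X}^t),\quad f(\tilde{\mathbf X}^s),\quad\mathsf Ef(\tilde{\mathbf X}^s),\quad\mathsf Ef(\mathbf X^s).\qquad\square$$

## B. Proofs

The proofs in B.1 use the results of Sec. 4, which are proved independently in B.2.

### B.1. Proofs from Section 3

**Proof of Theorem 1.** *Upper bound.* In (3), take $\eta=\epsilon/(6\pi)$ and $\Lambda=(12/\epsilon)^4e^{\Gamma/\delta^2}$. By Lemma S.1(3) and Markov's inequality, the first two terms are each at most $\epsilon/3$. So is the third when $N\ge9(n+1)^3r(\eta)\Lambda/\epsilon^2$. Lemmas 2(1) and S.1(1) give the claim.

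*Lower bound.* Let $\Gamma':=\sum_{j<n}o_j^2\ge\Gamma-1$, and define
$$Z(\mathbf x):=\sum_{j<n}o_j\,\mathbb 1\{\mathbf x_{pa_j}=u_j^+\}\big(p_j(a_j|u_j^+)-\mathbb 1\{x_j=a_j\}\big).$$
Put $c_0:=\frac1{16}(\delta^2/4)^d$ and $B:=\{Z\ge c_0\Gamma'\}$. Suppose $1\le N\le c_0e^{2c_0^2\Gamma'}$.

Under $P$, the summands are martingale differences, and the $j$th has conditional range at most $o_j$. The Azuma–Hoeffding inequality gives $P(B)\le e^{-2c_0^2\Gamma'}$, so $NP(B)\le1/2$.

Now fix $t\in[1/4,3/4]$ and reveal $(\mathbb 1\{j\in S\},V_j,V'_j)$ in order. Given the past, $X_j$ has law $t\,p_j(\cdot|\mathbf V_{pa_j})+(1-t)\,p_j(\cdot|u)$ for some $u$. Since $u_j^+$ maximizes $p_j(a_j|\cdot)$, the conditional mean of the $j$th summand of $Z(\mathbf X)$ lies between
$$t\,o_j^2\,\mathbb 1\{\mathbf X_{pa_j}=u_j^+,\ \mathbf V_{pa_j}=u_j^-\}\quad\text{and}\quad o_j^2.$$
The event in this indicator has probability at least $((1-t)\delta^2)^d$. Indeed, it occurs if each parent is outside $S$ and takes the prescribed values in $\mathbf V$ and $\mathbf V'$.

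The sum $M$ of these conditional means therefore satisfies $0\le M\le\Gamma'$ and $\mathsf EM\ge4c_0\Gamma'$. Hence $\Pr(M\ge2c_0\Gamma')\ge2c_0$. Applying Azuma–Hoeffding to $Z-M$ gives
$$Q_t(B)\ge2c_0-e^{-2c_0^2\Gamma'}\ge c_0.$$
So $Q(B)\ge c_0/2$, and (4) yields $R_N(P)\ge\delta c_0/4=:\epsilon_0$. For $\epsilon<\epsilon_0$ it follows that $N_\epsilon(P)>c_0e^{2c_0^2\Gamma'}$. Finally, $\Gamma'\ge\delta^2\mathrm{TC}(P)-1$. □

**Proof of Theorem 2.** Write $\mathcal E=\mathcal E(P)$. By Lemma S.2,
$$\mathsf E_{Q_t}\big|\log w_s-\mathrm{KL}(Q_s\|P)\big|\le\ell\big(2\beta n+\bar k|t-s|n+\sqrt{\bar kn}\big).\tag{B.1}$$

*Upper bound.* Take $\Lambda=ne^{\mathcal E+\gamma n/2}$. Since $Q_t(w>nw_t)\le1/n$, Markov's inequality and (B.1) with $s=t$ give
$$Q_t(w>\Lambda)\le\frac1n+\frac{2\ell}\gamma\Big(2\beta+\sqrt{\bar k/n}\Big).$$
As $\beta$ is arbitrary, $Q(w>\Lambda)\to0$ uniformly in $P$. Take $\eta=\epsilon/(4\pi)$, assuming $\epsilon<1$. By Lemma 2(2), the last term of (3) also tends to zero when $\log N\ge\mathcal E+\gamma n$.

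*Lower bound.* Let $s$ attain $\mathcal E$. Every $S$ satisfies
$$s^{|S|}(1-s)^{n-|S|}\le\binom n{|S|}^{-1}=(n+1)\int_0^1t^{|S|}(1-t)^{n-|S|}dt,$$
so $w\ge w_s/(n+1)$. Take $\beta=\gamma/(24\ell)$ and $\alpha=\min\{1/2,\gamma/(12\ell\bar k)\}$. For $|t-s|\le\alpha$ and large $n$, the right side of (B.1) is at most $\gamma n/4$. Thus
$$Q_t(\log w_s\ge\mathcal E-\gamma n/2)\ge1/2.$$
These $t$ form a subset of $[0,1]$ of measure at least $\alpha$. If $\log N\le\mathcal E-\gamma n$ and $n$ is large, it follows that $Q(w>2N/\delta)\ge\alpha/2$. By (5), $R_N(P)\ge\delta\alpha/4$. □

**Proof of Proposition 1.** (1) The proofs of Lemma 1 and (3) use only that $\nu_{\mathbf v}(S)=\mathsf E\mu(\mathbf X)$, with the law of $\mathbf X$ determined by $(S,\mathbf v_S)$. For the conditional Shapley value, $\mathbf X\sim P(\cdot|\mathbf v_S)$, so $Q=P$. Take $\Lambda=1$ and apply Lemma 2(2).

(2) Let $Y=\mu(\mathbf V)$, where the values $\mu(\mathbf x)$ are independent uniform signs. If the individual's feature vector is absent from $\mathcal D$, every estimate has posterior mean squared error at least one. That vector is present with probability at most
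$$\mathsf E\min\{1,NP(\mathbf V)\}\le e^{-\gamma n/2}+\Pr\big(\log P(\mathbf V)>-\mathrm H(P)+\gamma n/2\big).$$
This tends to zero by Lemma S.2 with $s=t=0$.

(3) The proof of (4) applies to a fixed $\mathbf v$, with $Q$ replaced by the law of $\mathbf X$ given $\mathbf V=\mathbf v$. Let $B$ be the event that $\mathbf x_{<n}$ is within Hamming distance $2\alpha n$ of $\mathbf v_{<n}$. For $t\ge1-\alpha$, Markov's inequality gives $\Pr(\mathbf X\in B)\ge1/2$.

By Lemma S.2(1), $P(B)\le P(\mathbf v)\,|B|\,e^{\ell(2\alpha n+1)}$. This is at most $P(\mathbf v)e^{\gamma n}/2$ for small $\alpha=\alpha(\gamma,\delta,d)$ and large $n$. The risk is therefore at least $\delta\alpha/4$. □

### B.2. Proofs from Section 4

**Proof of Lemma 1.** For any game $\nu$, let $g(t)$ be the vector of integrands in (1). Under $S\sim t$, the functions $(\mathbb 1\{i\in S\}-t)/\sqrt{t(1-t)}$ are orthonormal. Their inner products with $\nu$ are $\sqrt{t(1-t)}\,g_i(t)$. Bessel's inequality gives
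$$|g(t)|^2\le\frac{\mathsf E_{S\sim t}\,\nu(S)^2}{t(1-t)}.\tag{B.2}$$
Integrating $|g(t)|$ shows that the Shapley vector of any game has norm at most $\pi\max|\nu|$.

Let $\tau=1-\eta^2$. Keeping each element of $T\sim\tau$ with probability $s$ produces a set $S\sim\tau s$. Applying (1) inside $T$ therefore gives
$$\mathsf E_{T\sim\tau}\,\phi_i^T=\tau\int_0^1g_i(\tau s)\,ds=\int_0^\tau g_i(t)\,dt.$$
The remainder has norm at most $\int_\tau^1(t(1-t))^{-1/2}dt=2\arcsin\eta\le\pi\eta$. □

In the next two proofs, let $W:=(T,\mathbf V_T)$ with $T\sim\tau=1-\eta^2$, and let $Kh:=\mathsf E[h(W)|\mathbf V]$. Then $K^*g=\mathsf E[g(\mathbf V)|W]$ and $A=KK^*$.

**Proof of Lemma 2.** (1) We first recall hypercontractivity on product spaces (O'Donnell, 2014, Ch. 10, General Hypercontractivity Theorem). Suppose every marginal probability is at least $\delta$. Let $\mathsf T_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. For $q>2$,
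$$\|\mathsf T_\rho g\|_2\le\|g\|_{q/(q-1)}\quad\text{whenever}\quad0\le\rho\le(q-1)^{-1/2}\delta^{1/2-1/q}.$$

Under $P_0$, the second moment of $\mathsf E[g|W]$ equals $\|\mathsf T_{\sqrt\tau}g\|_2^2$. Taking $q$ close to $2$, we obtain $p=p(\eta,\delta)\in(1,2)$ such that
$$\mathsf E_{P_0}[g(\mathbf V)h(W)]\le\|g\|_{p,P_0}\|h\|_{2,P_0}.$$

We now transfer this to $P$. Fix $p<p_1<2<p_2\le3$ with $1/p_1+1/p_2>1$. Norms without a named measure are taken under $P$. By Hölder's inequality and Lemma S.1(2),
$$\begin{aligned}\mathsf E_P[gh]=\mathsf E_{P_0}[Lgh]&\le\big(\mathsf E_P[L^{p-1}|g|^p]\big)^{1/p}\big(\mathsf E_P[L^{-1}h^2]\big)^{1/2}\\&\le D\,\|g\|_{p_1}\|h\|_{p_2},\end{aligned}$$
where $D=e^{C(\eta,\delta)\Gamma}\ge1$. The conjugate exponent of $p_1$ equals $\theta p_2$ for some $\theta>1$. By duality, $\|K\|_{p_2\to\theta p_2}\le D$. Since $K^*$ is a contraction in every $L_u$, also $\|A\|_{p_2\to\theta p_2}\le D$.

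Next we iterate. Jensen's inequality gives $|Ag|^{\theta^j}\le A|g|^{\theta^j}$, and hence
$$\|A\|_{\theta^jp_2\to\theta^{j+1}p_2}\le D^{\theta^{-j}}\qquad(j\ge0).$$
Let $m=\lceil\log n/\log\theta\rceil$. Every point has probability at least $\delta^n$, so $\|g\|_\infty\le\delta^{-1}\|g\|_u$ for $u\ge n$. Multiplying the bounds gives
$$\|A^m\|_{p_2\to\infty}\le D_1:=\delta^{-1}D^{\theta/(\theta-1)}.$$
Riesz–Thorin interpolation with $\|A^m\|_{1\to1}\le1$ gives $\|A^m\|_{2\to u}\le D_1$ for $u=2(p_2-1)/(p_2-2)\ge4$. Since $u\ge p_2$, we get $\|A^{2m}\|_{2\to\infty}\le D_1^2$.

For a full orthonormal eigenbasis $(e_l)$ with eigenvalues $(\lambda_l)$, this says $\sum_l\lambda_l^{4m}e_l(\mathbf v)^2\le D_1^4$ for every $\mathbf v$. Averaging over $\mathbf v$ gives $r(\eta)\le D_1^4\eta^{-8m}$. Lemma S.1(1) completes part 1.

(2) Use the blocks of Appendix A.2, and let $U^+$ consist of $U$ and its parents. Then $|U^+|\le2b(d+1)n/k$. Put $A':=\mathsf E_T\,\mathsf E[\,\cdot\,|\mathbf V_{T\cup U^+}]$. Conditioning on more variables gives a larger projection, so $A\preceq A'$. It suffices to count the eigenvalues of $A'$ above $\eta^2$.

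Given $\mathbf V_{U^+}$, the remaining variables in different blocks are independent. Hence $A'$ is a direct sum, over the values of $\mathbf V_{U^+}$, of tensor products of block operators. The set $T$ misses a given block with probability at least $\eta^{2\bar k}$. So each block operator has eigenvalues in $[0,1-\eta^{2\bar k}]$ on functions of mean zero.

A product eigenfunction with eigenvalue above $\eta^2$ thus has at most $l_0:=\lceil2\eta^{-2\bar k}\log(1/\eta)\rceil$ nonconstant factors. Therefore
$$r(\eta)\le|\mathcal X|^{2b(d+1)n/k}\,\big(1+n|\mathcal X|^{\bar k}\big)^{l_0}.$$
The second factor is polynomial in $n$ for fixed $k$, and $k$ is arbitrary. □

**Proof of Theorem 3.** *Upper bound.* Write $\phi[\mu]$ for the linear dependence of $\phi$ on $\mu$. Let $\Pi$ project each coordinate onto the span of $e_1,\dots,e_{r(\eta)}$, and let $B=\{w>\Lambda\}$.

With $t$ uniform, a set $S$ has probability $|S|!(n-|S|)!/(n+1)!$. Multiplying by $\xi_i(S)$ gives the coefficient of $\nu_{\mathbf v}(S)$ in $\phi_i(\mathbf v)$. Thus $\phi_i(\mathbf V)=\mathsf E[\xi_i(S)\mu(\mathbf X)|\mathbf V]$, and
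$$\langle\phi_i,e_l\rangle=\mathsf E_Q[f_{il}\mu]=\mathsf E_P[wf_{il}Y].$$
The mean of $\hat\phi$ over $\mathcal D$ is therefore $\bar\phi:=\Pi\phi[\mu\mathbb 1_{B^c}]$, and
$$\hat\phi-\phi=-(I-\Pi)\phi-\Pi\phi[\mu\mathbb 1_B]+(\hat\phi-\bar\phi).$$
We bound the three terms in turn.

First, $\|(I-\Pi)K\|_{2\to2}\le\eta$ by Def. 2. Apply this to each coordinate of $h(W)=\phi^T(\mathbf V)$. Lemma 1 gives
$$\|(I-\Pi)\phi\|\le\|\phi-Kh\|+\|(I-\Pi)Kh\|\le2\pi\eta.$$

Second, by (B.2) and the inequalities of Minkowski, Jensen and Hölder,
$$\|\phi[\mu\mathbb 1_B]\|\le\int_0^1\sqrt{\frac{Q_t(B)}{t(1-t)}}\,dt\le\Big(\int_0^1Q_t(B)^2dt\Big)^{1/4}\Big(\int_0^1\frac{dt}{(t(1-t))^{2/3}}\Big)^{3/4}.$$
The last integral is less than $6$, so the bound is at most $4Q(B)^{1/4}$.

Third, $\mathsf E_Qf_{il}^2\le(n+1)^2$ by Jensen's inequality. Each of the $n\,r(\eta)$ coefficients $\hat c_{il}$ therefore has variance at most $\Lambda(n+1)^2/N$. This proves (3).

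*Lower bound.* Let $B$ be determined by $\mathbf x_{<n}$. Fix $a\in\mathcal X$ and set $\mu(\mathbf x)=\mathbb 1_B(\mathbf x)\mathbb 1\{x_n=a\}$. Intervening on the last feature does not change $\mathbf X_{<n}$, so
$$\nu_{\mathbf v}(S\cup n)-\nu_{\mathbf v}(S\setminus n)=\mathsf E\big[\mathbb 1_B(\mathbf X)\,(\mathbb 1\{v_n=a\}-\mathbb 1\{V'_n=a\})\big].$$
Given the past, $V'_n=a$ has probability in $[\delta,1-\delta]$. The difference thus has a sign determined by $v_n$ alone, and absolute value at least $\delta\Pr(\mathbf X\in B)$. By (1), $\mathsf E|\phi_n(\mathbf V)|\ge\delta Q(B)$.

The mechanisms $Y=\mu(\mathbf V)$ and $Y=-\mu(\mathbf V)$ have opposite Shapley values. They produce the same data when no observation lies in $B$. This event has probability at least $1-NP(B)$ and is independent of the individual. On it, the two absolute errors in coordinate $n$ sum to at least $2|\phi_n(\mathbf V)|$. This proves (4).

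For (5), take $B=\{\mathbf x:Q(\mathbf x_{<n})>2NP(\mathbf x_{<n})\}$. Then $P(B)\le1/(2N)$, and $B\supseteq\{w>2N/\delta\}$ because $p_n\ge\delta$. □

**Proof of Proposition 2.** By Lemma 1, we may restrict estimators to the ball of radius $\pi$. Let $\hat P$ be a $\delta$-positive network on $G$ whose table entries are within $\alpha$ of those of $P$. Give both networks the same outcome mechanism.

The chain rule gives $\mathrm{KL}(P\|\hat P)\le n\alpha^2/\delta^2$. By Pinsker's inequality, the two laws of $m$ observations and one individual are within total variation $\alpha\sqrt{mn}/\delta$. Coupling the steps of (2) shows that all coalition values differ by at most $n\alpha/\delta$. By (B.2), the Shapley vectors differ by at most $\pi n\alpha/\delta$.

The risks of any estimator under the two networks thus differ by at most
$$2\pi(\alpha\sqrt{mn}/\delta)^{1/2}+\pi n\alpha/\delta.$$
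This is at most $\epsilon/4$ for $\alpha=c(\epsilon,\delta)/(n\sqrt m)$. In particular, $R_m(\hat P)\le R_m(P)+\epsilon/4$. An estimator within $\epsilon/4$ of optimal for $\hat P$ then has risk at most $R_m(P)+3\epsilon/4$ under $P$.

Choose $\hat P$ to be a $\delta$-positive network closest in maximum entrywise distance to the empirical tables. Every parent configuration has probability at least $\delta^d$. By Hoeffding's inequality and a union bound, $C\alpha^{-2}\log n$ samples give accuracy $\alpha$ except with probability $(\epsilon/8\pi)^2$. Failure adds at most $\epsilon/4$ to the risk. Running the estimator for $\hat P$ on $m$ fresh observations proves the claim. □

### B.3. Proofs from Section 5

**Proof of Proposition 3.** Write $\mu=\sum_T\mu_T\chi_T$, where $\chi_T(\mathbf v)=\prod_{j\in T}v_j$. Then $\nu_{\mathbf v}(S)=\sum_{T\subseteq S}\mu_T\chi_T(\mathbf v)$, so
$$\phi=\sum_{T\ne\emptyset}\mu_T\psi_T,\qquad\psi_T(\mathbf v):=\chi_T(\mathbf v)\,\mathbf 1_T/|T|,$$
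where $\mathbf 1_T\in\mathbb R^n$ is the indicator vector of $T$. The $\psi_T$ are orthogonal, with $\|\psi_T\|^2=1/|T|$. Estimate $\mu_T$ by a sample mean for $|T|\le k$, and by zero otherwise. Since $\sum_T\mu_T^2\le1$, this gives the upper bound.

For the lower bound, let $M=\binom nk$ and draw independent uniform signs $\sigma_T$ for $|T|=k$. Let $Y\in\{\pm1\}$ have regression
$$\mu=\tfrac12\sin\Big(M^{-1/2}\sum_{|T|=k}\sigma_T\chi_T\Big).$$
Flipping one sign changes $\mu$ pointwise by at most $M^{-1/2}$. For $N\le M$, the two data laws therefore have divergence at most $4/3$.

Changing $\sigma_T$ from $-1$ to $1$ changes $\mu_T$ by
$$\sin(M^{-1/2})\ \mathsf E_{\mathbf V}\cos\Big(M^{-1/2}\sum_{T'\ne T}\sigma_{T'}\chi_{T'}(\mathbf V)\Big).$$
Its average over the other signs is $\sin(M^{-1/2})\cos(M^{-1/2})^{M-1}\ge0.4M^{-1/2}$. Apply Le Cam's two-point bound conditionally on the other signs, and then Jensen's inequality. Every estimate of $\mu_T$ has Bayes mean squared error at least $c/M$.

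Finally, Bessel's inequality gives
$$\|\hat\phi-\phi\|^2\ge\frac1k\sum_{|T|=k}\big(k\langle\hat\phi,\psi_T\rangle-\mu_T\big)^2.$$
Taking expectations yields $R_N(P)^2\ge c/k$. □
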